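# Which Compression Coefficient Selects a Consistent Support Vector Machine?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Luxburg, Bousquet and Schölkopf proposed five compression coefficients for choosing the parameters of a support vector machine (SVM). We ask whether minimizing them leads to the Bayes risk. We consider Gaussian kernels, patterns with a bounded density on a bounded set, and arbitrary label noise. The coefficient $C_2$, built from the eigenvalues of the kernel matrix, turns out to be consistent. Divided by the logarithm of the sample size, it asymptotically bounds the sum of the risk and the Bayes risk for all kernel widths at once, with equality at its minimizer. This holds if the soft margin parameter grows more slowly than every power of the sample size, and consistency fails as soon as any positive power is allowed. The other four coefficients, one of which is essentially the number of support vectors, are inconsistent already on the real line.

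**Keywords:** Support vector machine, compression coefficient, model selection, Bayes consistency

## 1. Introduction

An SVM with Gaussian kernel $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ has two parameters, the width $\sigma$ and the soft margin parameter $C$. Given examples $(x_i,y_i)_{i=1,\dots,m}$ drawn iid from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$, it returns the function $f$ in the Hilbert space of the kernel that minimizes
$$\tfrac12\|f\|^2+C\sum_i\xi_i,\qquad \xi_i=\max(0,1-y_if(x_i)).$$

Von Luxburg et al. (2004) turn $f$ into five codes for the training labels and choose the parameters that give the shortest code. Let $r$ be the number of patterns inside their "rotation region", which for this kernel means $|f(x_i)|<1$. Let $l$ be the number of misclassified patterns outside it, and $s$ the number of support vectors. Thus $b:=r+l$ counts the examples with $y_if(x_i)<1$. The second code uses
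$$C_2=\frac1m\Big(\Phi(n_2)+(b+2)\log m+r\Big),\qquad n_2=\prod_{i=1}^m\big\lceil2\sqrt{\lambda_i}\,\|f\|\big\rceil,$$
bits per label. Here $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of the kernel matrix, and $\Phi(n)=2\log n+\log\log n+\dots$ is summed over its positive terms. Up to terms of order $1/\log m$, the normalized coefficients $\bar C_j:=C_j/\log m$ are
$$\bar C_{1,2}=\frac{\Phi(n_{1,2})}{m\log m}+\frac bm,\qquad \bar C_{3,4}=\frac{\Phi(n_{3,4})}{m\log m}+\frac{b+s}m,\qquad \bar C_5=\frac{s+l}m .$$
Here $n_1=2\lceil\pi\|f\|\rceil^{m-1}$, and $n_3$ is defined like $n_2$ from the kernel matrix of the support vectors. The fourth code adds a projection. We let the sender choose the best valid one, and use only that $n_4\le n_3$.

In the experiments of von Luxburg et al., $C_2$ did best, although it often exceeded one and was then useless as a risk bound. We want to know which coefficients select classifiers whose risk $\mathcal R(f)$ converges to the Bayes risk $\mathcal R^*$.

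The general theory suggests that none should. Grünwald and Langford (2007) showed that minimizing the length of a two-part code can be inconsistent under label noise. Zhu and Srebro (2025) determined the worst case when the description of the classifier is weighted against that of its errors. Every fixed weight can be inconsistent, and weights tending to zero can give a risk arbitrarily close to one. The codes above charge $\log m$ bits per error, which resembles a weight of order $1/\log m$.

Known consistency results for SVMs use other mechanisms, such as parameters fixed in advance (Steinwart, 2005), a validation set (Steinwart and Christmann, 2008), or a penalty designed for an oracle inequality (Blanchard et al., 2008). Closest to our work is the theorem of Steinwart (2003) that $s/m\to2\mathcal R^*$ for a fixed Gaussian kernel and suitable regularization. It explains the value $2\mathcal R^*$ below. Model selection, however, requires a lower bound for all parameters at once, including those that overfit.

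Call $P$ *admissible* if its marginal $P_X$ has a bounded density and bounded support. We minimize a coefficient over all $\sigma>0$ and all $C$ in a set $\mathcal C_m\subset(0,\infty)$ with largest element $\Gamma_m$. Ties are broken arbitrarily, and $\hat f$ denotes the selected SVM.

**Theorem 1 (Consistency of $C_2$)** *Let $P$ be admissible and $\ln(2+\Gamma_m)=o(\ln m)$. For every $\varepsilon>0$, with probability tending to one,*
$$\mathcal R(f)+\mathcal R^*\le\frac{C_2}{\log m}+\varepsilon\qquad\text{for all }\sigma>0\text{ and }C\le\Gamma_m .$$
*If also $m\Gamma_m\to\infty$, then $\min C_2/\log m\to2\mathcal R^*$ and $\mathcal R(\hat f)\to\mathcal R^*$ in probability.*

We say that a coefficient *fails* if there are an admissible $P$ and $\delta>0$ such that, for all large $m$, we have $\mathcal R(\hat f)\ge\mathcal R^*+\delta$ with probability at least $1/2$.

**Theorem 2 (No power of $m$ is allowed)** *For every $d\ge1$ and $\beta>0$, the coefficient $C_2$ fails for $\mathcal C_m=[1,m^\beta]$.*

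**Theorem 3 (The other coefficients)** *Let $d=1$. For every sufficiently large constant $\Gamma$, each of $C_1,C_3,C_4,C_5$ fails for $\mathcal C_m=[1,\Gamma]$.*

On a large fixed range of $C$, the coefficient preferred in the experiments is therefore the only consistent one. Section 2 proves Theorem 1, and Section 3 proves the other two theorems.

We close with some notation. The logarithm $\log$ has base 2. Positive constants $c,c'$ depend only on $d$ and may change between occurrences, while $c_\beta$ may also depend on $\beta$. "With high probability" means with probability tending to one. We write $\bar f$ for $f$ clipped to $[-1,1]$, and
$$t:=\sigma m^{1/d}$$
for the width in units of the spacing of the sample.

The SVM solution is $f=C\sum_ia_iy_ik(x_i,\cdot)$ with $a_i\in[0,1]$, where $a_i=1$ if $y_if(x_i)<1$ and $a_i=0$ if $y_if(x_i)>1$. Hence $b\le s$ and
$$b\le\sum_ia_i\le b+\#\{i:|f(x_i)|=1\},\qquad \sum_ia_i=\sum_i\xi_i+\frac{\|f\|^2}C. \tag{1}$$
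In particular $\|f\|^2\le Cm$. The optimal objective divided by $Cm$ is denoted by $V(C)\in[0,1]$.

## 2. Consistency of the Ellipse Coefficient

The two terms of $\bar C_2$ guard different ranges of widths. For $t^2\ll\ln m$, almost every dimension of the data ellipse costs $\log m$ bits, unless almost every example violates the margin. For $t^2\gg\ln(2+C)$, the number $b$ alone controls the risk. Under the hypothesis of Theorem 1 these ranges overlap.

Throughout this section, $P_X$ has a density supported in $[-1,1]^d$ and bounded by $B$ on $\Omega:=[0,1]^d$. Mass outside $\Omega$ will be needed only in Section 3.

The kernel and all functions $g$ in its Hilbert space extend to $\mathbb C^d$, with
$$|k(x,u+\mathrm iv)|=k(x,u)e^{|v|^2/2\sigma^2},\qquad |g(u+\mathrm iv)|\le\|g\|e^{|v|^2/\sigma^2}. \tag{2}$$
This lets us replace them locally by polynomials. Let $\Pi(\varrho)=\{w\in\mathbb C^d:\max_j|w_j|\le\varrho\}$. The degree of a polynomial will mean its largest degree in a single variable. Part (b) of the next lemma rests on a Remez inequality of a known type (cf. Brudnyi, 1999).

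**Lemma 4 (Polynomial approximation)** *Let $G\not\equiv0$ be entire and real on $\mathbb R^d$, and let $M(\varrho)=\max_{\Pi(\varrho)}|G|$.*

*(a) The Taylor polynomial of degree less than $N$ has error at most $c4^{-N}M(4)$ on $\Pi(1)$.*

*(b) Suppose $M(4\varrho)\le e^DM(\varrho)$ for some $\varrho,D\ge1$. For each $\varepsilon\in(0,1)$ there is a real polynomial $p$ of degree at most $cD/\varepsilon$ such that $\{x\in[-1,1]^d:|p(x)|\le1\}$ has volume at most $\varepsilon$ and contains all zeros of $G$ in $[-1,1]^d$.*

**Proof** Part (a) follows from Cauchy's estimates. For (b), $\ln M$ is convex in $\ln\varrho$ by the three circles theorem. So we may assume $\varrho=1$, and we normalize $M(1)=1$.

A nonnegative superharmonic function $u$ on the disc of radius 4 satisfies $\int_{-1}^1u\le cu(\zeta)$ for all $|\zeta|\le1$. By the Riesz representation it suffices to check this for positive harmonic functions and for Green functions. Harnack's inequality covers the former, and also the latter when the pole has modulus above 2. For the remaining poles the left side is bounded above and the right side is bounded below.

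Apply this to $D-\ln|G|$, one variable at a time, starting from a point of $\Pi(1)$ where $|G|=1$. We get $\int_{[-1,1]^d}(D-\ln|G|)\le cD$. With $\tau=e^{-cD/\varepsilon}$, the part of the cube where $|G|\le\tau$ thus has volume at most $\varepsilon$. Take a Taylor polynomial with error at most $\tau/2$ and multiply it by $2/\tau$. ■

The first consequence is an upper bound on the code length. Deducing eigenvalue decay from approximation in this way is standard (cf. Belkin, 2018).

**Proposition 5 (Cost of the codebook)** *Let $\beta,\sigma_1>0$.*

*(a) On a cube of side $v$ there is a linear space of functions, containing the constants and of dimension at most $c_\beta(\ln m+v\sqrt{\ln m}/\sigma_1)^d$, which approximates the unit ball of every kernel of width $\sigma\ge\sigma_1$ uniformly within $m^{-\beta-1}$.*

*(b) Uniformly over samples, widths and $C\le m^\beta$,*
$$\bar C_2\le b/m+c_\beta(\ln m/t^2)^{d/2}+o(1).$$

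**Proof** Cover the cube by cells of side $\sigma_1\sqrt{\ln m}$. After centering a cell and rescaling it to side one, (2) gives $M(4)\le m^{16d}$. By Lemma 4(a), piecewise polynomials of degree $c_\beta\ln m$ suffice.

For (b), let $N$ be the dimension obtained for $[-1,1]^d$ and $\sigma_1=\sigma$. The map $g\mapsto(g(x_i))_i$ has singular values $\sqrt{\lambda_i}$, so $\sqrt{\lambda_i}\le m^{-\beta-1/2}$ for $i>N$. As $\|f\|^2\le m^{\beta+1}$, the corresponding factors of $n_2$ equal one for large $m$. The other factors are polynomially bounded, so $\Phi(n_2)\le c_\beta N\log m$. ■

For narrow kernels we need lower bounds on eigenvalues. Such bounds for separated points are classical (Narcowich and Ward, 1991), and we derive the crude one that we need.

**Proposition 6 (Narrow kernels)** *For $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon,d,B)>0$ such that for large $m$, with probability at least $1-\varepsilon$,*
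$$\bar C_2\ge P_X(\Omega)-\varepsilon\qquad\text{for all }C>0\text{ and }t^2\le\kappa\ln m.$$

**Proof** Let $I$ be the set of patterns in $\Omega$ with no other pattern of $\Omega$ within distance $\theta m^{-1/d}$. On average we discard at most $cB\theta^dm$ patterns. So for small $\theta$ we have $|I|\ge(P_X(\Omega)-\varepsilon)m$ with probability at least $1-\varepsilon$.

Let $K_\sigma$ be the kernel matrix of $I$, and let $\sigma_0=c'\theta m^{-1/d}$ with $c'$ small. Summing rows shows that the spectrum of $K_\sigma$ lies in $[1/2,3/2]$ for $\sigma\le\sigma_0$, and below $c(\sigma/\sigma_0)^d$ otherwise. The Fourier transform of the kernel is proportional to $\hat k_\sigma(\omega)=\sigma^de^{-\sigma^2|\omega|^2/2}$. For $\sigma\ge\sigma_0$ and $T>0$,
$$\hat k_{\sigma_0}\le e^{T^2\sigma^2/2\sigma_0^2}\,\hat k_\sigma+2^{d/2}e^{-T^2/4}\,\hat k_{\sigma_0/\sqrt2},$$
since the first term suffices for $|\omega|\le T/\sigma_0$ and the second elsewhere. The same inequality follows for the matrices in the semidefinite order. For a large constant $T$, the eigenvalues of $K_\sigma$ are therefore at least $\frac14e^{-T^2\sigma^2/2\sigma_0^2}$. If $\kappa$ is small, they all lie in $[m^{-\varepsilon},m^\varepsilon]$.

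If fewer than $\varepsilon m$ patterns of $I$ have $y_if(x_i)\ge1$, then $b\ge|I|-\varepsilon m$. Otherwise $\varepsilon m\le\sum_If(x_i)^2\le m^\varepsilon\|f\|^2$, and eigenvalue interlacing gives
$$\Phi(n_2)\ge2\log n_2\ge|I|\log(\varepsilon m^{1-2\varepsilon}).$$
In both cases $\bar C_2\ge P_X(\Omega)-4\varepsilon$ for large $m$. Rescaling $\varepsilon$ finishes the proof. ■

For wide kernels, uniform convergence of the hinge loss is not enough. Patterns lying exactly on the margin cost nothing in $b$, and under label noise $f$ can be extremely close to $\pm1$ over large regions. We have to show that it rarely equals $\pm1$ on the sample. The idea is that a small hole in the sample forces $f$ away from $1$ at a *complex* point, after which Lemma 4(b) applies.

We detect holes with two test functions, of the kind used in bounds for sphere packings (Cohn and Elkies, 2003). Let $\chi(\omega)=\exp(-1/(1-16|\omega|^2))$ for $|\omega|<1/4$, and zero elsewhere. Its Laplacian is nonnegative near the boundary of its support, so $\chi+r_0^{-2}\Delta\chi\ge\chi/2$ for a large constant $r_0$. Put
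$$q_+(x)=\hat\chi(x)^2/\hat\chi(0)^2,\qquad q_-(x)=(1-|x|^2/r_0^2)\,q_+(x).$$
Then $q_+\ge0$, and $q_-\le0$ outside the ball of radius $r_0$. Both are Schwartz functions of the form $\int e^{\mathrm i\omega\cdot x}\mu(d\omega)$, where $\mu$ is a probability measure on $|\omega|\le1/2$ with a continuous density that is positive at zero. Indeed, the densities are proportional to $\chi*\chi$ and $(\chi+r_0^{-2}\Delta\chi)*\chi$.

**Proposition 7 (Wide kernels)** *For $\varepsilon>0$ there is $A=A(\varepsilon,d,B)\ge1$ with the following property. For each $\beta>0$ and large $m$, with probability at least $1-\varepsilon$,*
$$\frac1m\min\Big(b,\sum_i\xi_i\Big)\ge E\big[(1-Y\bar f(X))1_\Omega(X)\big]-P_X(\Omega^c)-\varepsilon$$
*for all $C\le m^\beta$ and $t^2\ge A\ln(2+C)$. The expectation is over a new example $(X,Y)$.*

**Proof** It suffices to prove this with $c\varepsilon$ in place of $\varepsilon$. We use large constants $K,L,J,A$. They are chosen in this order and depend only on $\varepsilon,d,B$.

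Let $h=Lm^{-1/d}$. If $\sigma^2\le h$, let $\ell$ be the power of two in $[\sigma^2/h,2\sigma^2/h)$. Otherwise let $\ell=1$. Put $D=\ell/h$. In the first case
$$AL^{-2}\ln(2+C)\le\sigma^2/h^2\le D\le\ell^2/\sigma^2\le2D, \tag{3}$$
and in the second $D=m^{1/d}/L$. Divide $\Omega$ into cells $Q$ of side $\ell$ with centers $z_Q$, and write $F_Q(w)=f(z_Q+\ell w)$.

*Step 1: growth.* Call $Q$ *regular* if $\sum_ie^{-|x_i-z_Q|/\ell}\le D^{d+1}$. These sums add up to at most $cm$ over all cells. The irregular cells therefore have total volume at most $cm\ell^d/D^{d+1}=cL^d/D\le\varepsilon/B$. If $\sigma^2\le h$, then $\sigma\le\ell$, and (2) and (3) give for every regular cell
$$\max_{\Pi(4)}|F_Q|\le cCD^{d+1}e^{16dD}\le e^{c'D}. \tag{4}$$

If $\sigma^2>h$, there is only one cell. Put $\varrho=2+\sigma\sqrt{2\ln(2m^{\beta+1})}$. On $\Pi(4\varrho)$ we have $|F_Q|\le m^{\beta+1}e^{8d\varrho^2/\sigma^2}\le e^{cD}$ for large $m$. At $w=(\varrho,0,\dots,0)$ the distance to the sample gives $|F_Q(w)|\le1/2$. So $F_Q-1$ and $F_Q+1$ both satisfy the hypothesis of Lemma 4(b), with $cD$ in place of $D$. The next two steps establish the same for most cells when $\sigma^2\le h$.

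*Step 2: holes.* Divide each cell into $J^d$ equal subcubes. For a subcube $Q'$, let $z$ be the first negative pattern in the concentric cube of half the side. If there is none, let $z$ be the center of $Q'$. With $\psi=q_++1_{\{|x|\le r_0\}}$, call $Q'$ a *hole* if
$$\sum_{x_i\in Q',\ y_i=1}\psi\big((x_i-z)/h\big)<1 .$$
This notion depends on $(\sigma,C)$ only through $\ell$.

Condition on the labels and the negative patterns. With high probability there are at most $\frac32mP(Y=1)$ positive patterns. They can then be coupled so that, with high probability, they form a subset of a Poisson process of intensity $2mP(dx,Y=1)$. Adding positive points only destroys holes, so we may count holes for this process.

In units of $h$, its intensity on $\Omega$ is at most $2BL^d$. Choose $T$ with $2BL^d\int_{|x|>T}\psi\le1/2$. With probability at least $e^{-cBL^dT^d}$, the process has no point in $Q'$ within distance $Th$ of $z$. Independently, by Markov's inequality, the remaining sum is below one with probability at least $1/2$. Thus the subcubes are holes independently, each with probability at least some $p_0(d,B,L)>0$.

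A cell has no hole with probability at most $\delta=(1-p_0)^{J^d}$. If $\delta\le\varepsilon/2B$, Chebyshev's inequality shows that such cells have total volume above $\varepsilon/B$ with probability at most $4B^2\delta\ell^d/\varepsilon^2$. For large $J$, the sum of these bounds over $\ell=1,\frac12,\frac14,\dots$ is below $\varepsilon$. We do the same with the two labels exchanged.

*Step 3: a complex point.* Let $\sigma^2\le h$, and let $Q$ be regular and contain a hole with associated point $z$. We claim that
$$\max_{\Pi(1)}|F_Q-1|\ge1/2. \tag{5}$$
Suppose not. Take $q=q_+$ if $z$ is a negative pattern and $q=q_-$ otherwise. Completing the square gives
$$C\sum_ia_iy_ik(x_i,z)\,q\Big(\frac{x_i-z}h\Big)=\int f\Big(z+\mathrm i\frac{\sigma^2\omega}h\Big)e^{-\sigma^2|\omega|^2/2h^2}\mu(d\omega). \tag{6}$$
All arguments of $f$ on the right lie in $z_Q+\ell\,\Pi(1)$. So the real part of the right side is at least $\frac12\int e^{-D|\omega|^2/2}\mu(d\omega)\ge c'D^{-d/2}$.

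On the left, consider first the patterns at distance less than $\ell/4J$ from $z$. They all lie in the hole, and their total contribution is at most zero:

- If $z$ is a negative pattern, then $f(z)>1/2$, so $z$ contributes $-C$. The other negative patterns contribute at most zero, and the positive ones less than $C$ in total.
- If $z$ is the center, all these patterns are positive and farther than $r_0h$ from $z$, where $q_-\le0$.

For the remaining patterns we have $k(x_i,z)\le e^{-D/64J^2}e^{-|x_i-z|^2/4\ell^2}$. Since $|q|\le1$ and $Q$ is regular, they contribute at most $cCD^{d+1}e^{-D/64J^2}$. By (3), this is less than $c'D^{-d/2}$ when $A$ is large. This contradicts (6) and proves (5). A hole for the other label gives (5) for $F_Q+1$.

*Step 4: counting.* We have shown that, outside exceptional cells of total probability at most $3\varepsilon$, the bound (4) holds and both $F_Q\pm1$ satisfy the hypothesis of Lemma 4(b) with $cD$.

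Let $\mathcal V_\ell$ be the space of functions on $\Omega$ that are polynomials of degree less than $KD$ on each cell. For a suitable $K=K(\varepsilon,d,B)$, Lemma 4 gives $p,p_+,p_-\in\mathcal V_\ell$ such that, outside the exceptional cells,
$$|f-p|\le\varepsilon\quad\text{and}\quad\{f=\pm1\}\subset\{|p_\pm|\le1\}.$$
Setting $p_\pm=2$ on the exceptional cells, each of the sets $\{|p_\pm|\le1\}$ has probability at most $\varepsilon$.

The dimension of $\mathcal V_\ell$ is at most $\ell^{-d}(2KD)^d=(2K/L)^dm$, and only $O(\ln m)$ values of $\ell$ occur. Choose $L$ large. By the Vapnik–Chervonenkis inequality, with high probability the empirical and true probabilities of all sets $\{g>0\}\times\{y\}$ with $g\in\mathcal V_\ell$ differ by at most $\varepsilon$, for all $\ell$.

The union of the exceptional cells has the form $\{g>0\}$, and the complement of $\{|p_\pm|\le1\}$ in $\Omega$ is a disjoint union of two such sets. Hence at most $c\varepsilon m$ patterns in $\Omega$ have $|f(x_i)|=1$. Moreover, $\xi_i\ge1-y_i\bar f(x_i)$ and $1-y\bar p(x)=\int_{-1}^11\{yp(x)<\theta\}\,d\theta$, so
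$$\frac1m\sum_i\xi_i\ge E\big[(1-Y\bar f(X))1_\Omega(X)\big]-c\varepsilon .$$
With high probability at most $(P_X(\Omega^c)+\varepsilon)m$ patterns lie outside $\Omega$. The bound on $b$ now follows from (1). ■

**Proof of Theorem 1** Translating and dilating the patterns only reparametrizes the widths, so we may assume $P_X(\Omega)=1$. Let $\eta(x)=P(Y=1|x)$ and let $f^*$ be the Bayes classifier. Then
$$E[1-Y\bar f(X)]=2\mathcal R^*+E\big[|2\eta-1|\,|\bar f-f^*|\big]\ge\mathcal R(f)+\mathcal R^*.$$
Also $\mathcal R(f)+\mathcal R^*\le1$ for every $f$. For large $m$ we have $A\ln(2+\Gamma_m)\le\kappa\ln m$, so Propositions 6 and 7 cover all parameters. As $\varepsilon$ is arbitrary, the first assertion follows.

Now take $\sigma=1$ and $C=\Gamma_m$. The Hilbert space is dense in $L^1(P_X)$, so it contains a function with hinge risk below $2\mathcal R^*+\varepsilon$. Since $Cm\to\infty$, we get $V(C)\le2\mathcal R^*+o_P(1)$. By (1) and Proposition 7,
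$$\frac bm\le\frac1m\sum_ia_i=2V(C)-\frac1m\sum_i\xi_i\le2\mathcal R^*+o_P(1).$$
Proposition 5(b) gives $\min\bar C_2\le2\mathcal R^*+o_P(1)$. Together with the first assertion, this yields both limits. ■

## 3. Counterexamples

If $C$ may reach $m^\beta$, a gap opens between the two ranges at $t^2\asymp\ln m$. Spending $um$ degrees of freedom there adds about $u$ to $\bar C_2$, while fitting the noise saves about $\sqrt u$. The next lemma provides the saving.

**Lemma 8 (Fitting the noise)** *There is $c_0=c_0(d)>0$ with the following property. Suppose that on a cube $U\subset[-1,1]^d$ the density is a constant $\Lambda$ and $\eta=\frac12+\gamma$. Let $N:=\Lambda L^d\ge1$ and $0\le\gamma\le c_0/\sqrt N$. Then there is a sample-dependent function $\phi:\mathbb R^d\to[0,1]$ such that, with high probability,*
$$\sum_{x_i\in U}y_i\phi(x_i)\le-\frac{c_0P_X(U)\,m}{\sqrt N},\qquad \|\phi\|^2\le c\,m\,t^{-d}e^{t^2/8L^2}\ \text{ for every width}.$$
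*Moreover, $\phi\to0$ uniformly on sets at positive distance from $U$.*

**Proof** Let $h=Lm^{-1/d}$ and $q=q_+/\int q_+$. Poisson summation gives $\sum_{j\in\mathbb Z^d}q(x-j)=1$. For the lattice points with $hj\in U$, put
$$Z_j=\sum_{x_i\in U}y_iq(x_i/h-j),\qquad \phi(x)=\sum_{j:Z_j<0}q(x/h-j).$$
For large $m$, each $Z_j$ has mean in $[0,2\gamma N]$, variance at least $c'N$, and fourth central moment at most $cN^2$. Hölder's inequality gives $E|Z_j-EZ_j|\ge c\sqrt N$. So $E\min(Z_j,0)\le-2c_0\sqrt N$ if $c_0$ is small.

There are $(1+o(1))P_X(U)m/N$ such lattice points. Changing one example changes $\sum_j\min(Z_j,0)$ by at most 2, so the first claim follows from the bounded differences inequality.

The Fourier transform of $\phi$ is supported in $|\omega|\le1/2h$, and $\int\phi^2\le\int\phi\le c$. The second claim follows from $\|\phi\|^2=c\sigma^{-d}\int|\hat\phi|^2e^{\sigma^2|\omega|^2/2}d\omega$. The last follows from the decay of $q$. ■

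In our example, a large region of pure noise draws the selected parameters into the gap. A small, dense region with a weak signal then suffers from this choice.

**Proof of Theorem 2** Put mass $1-\varepsilon$ uniformly on $\Omega$, with $\eta=\frac12$. Put mass $\varepsilon$ with constant density $\Lambda$ on a cube $U\subset[-1,-\frac12]^d$, with $\eta=\frac12+\gamma$. We choose $\varepsilon\le1/8$, then $\Lambda$, then $\gamma$.

*A short code exists.* Let $t^2=4\beta L^2\ln m$, and apply Lemma 8 to $\Omega$. For $C\ge m^{\beta/2}$ we have $\|\phi\|^2=o(Cm)$. Inserting $-\phi$ into the objective gives
$$V(C)\le1-\tfrac12c_0L^{-d/2}+o(1).$$
Inserting the solution for $C$ into the objective for $2C$ gives $\|f\|^2/(4Cm)\le V(C)-V(2C)$. Since $0\le V\le1$, some power of two $C\in[m^{\beta/2},m^\beta]$ has $\|f\|^2/(Cm)=O(1/\ln m)$. For this $C$, (1) gives $b/m\le V(C)+o(1)$, and Proposition 5(b) yields
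$$\bar C_2\le1-\tfrac12c_0L^{-d/2}+c_\beta L^{-d}+o(1).$$
Fix $L$ large. Then $\min\bar C_2\le1-\varepsilon_0$ with high probability, where $\varepsilon_0\in(0,1)$ depends only on $d$ and $\beta$.

*The selected parameters lie in the gap.* Take $\varepsilon=\varepsilon_0/8$ and $B=1$. With probability at least $3/4$, Propositions 6 and 7 give $\bar C_2\ge1-3\varepsilon$ throughout their ranges. So the selected parameters satisfy
$$\kappa\ln m<t^2<A\ln(2+C),$$
where $\kappa$ and $A$ do not depend on $\Lambda$ or $\gamma$. The constants $c_1,c_2,c_3$ below do not depend on them either.

*The selected SVM fits noise in $U$.* Apply Lemma 8 to $U$, with $L=\sqrt A$ and $\gamma=\min(\frac14,c_0/\sqrt N)$. At the selected parameters $\|\phi\|^2=o(Cm)$, and therefore
$$\Big|\sum_ia_iy_i\phi(x_i)\Big|=|\langle\hat f,\phi\rangle|/C=o(m).$$
The patterns in $\Omega$ contribute $o(m)$ to this sum. A negative example has $a_i=1$ unless $\hat f(x_i)\le-1$. Thus
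$$\sum_{x_i\in U}a_iy_i\phi(x_i)\le\sum_{x_i\in U}y_i\phi(x_i)+\#\{x_i\in U:\hat f(x_i)\le-1\}.$$
It follows that at least $c_1m/\sqrt\Lambda$ patterns in $U$ have $\hat f(x_i)\le-1$.

*This causes test errors.* Apply Proposition 5(a) to $U$ with $\sigma_1=\sqrt{\kappa\ln m}\,m^{-1/d}$. It gives a fixed space of dimension at most $c_2m/\Lambda$ that contains a function $p$ with $|\hat f-p|\le1/4$ on $U$. The set $S=\{x\in U:p(x)<-1/2\}$ contains the patterns just found, and $\hat f<0$ on $S$.

For a class of VC dimension at most $v\le m$, with high probability every member has empirical mass at most twice its probability plus $c(v\ln(2em/v)+\ln m)/m$ (see Boucheron et al., 2005, Section 5). Hence
$$P_X(S)\ge\frac{c_1}{2\sqrt\Lambda}-\frac{c_3\ln\Lambda}\Lambda ,$$
which is a positive constant once $\Lambda$ is large. The excess risk of $\hat f$ is at least $2\gamma P_X(S)$. ■

The other coefficients fail in two different ways. Those that count support vectors prefer kernels that are too narrow, and $C_1$ prefers kernels that are too wide.

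**Proof of Theorem 3** Let $P_X$ be uniform on $[0,1]$.

*The coefficients $C_3,C_4,C_5$.* Let $\eta=\frac12+\gamma$ with $0<\gamma\le\frac14$. We first exhibit parameters with a short code. Take a small constant $t$, and put $\sigma=t/m$ and $C=t^{-21}$. We require $\Gamma\ge t^{-21}$.

Join patterns at distance at most $\sqrt t/m$ into clusters. Call a cluster *tame* if

- it has at most six patterns,
- their mutual distances are at least $t^2\sigma$, and
- at each of them, $C\sum_jk(x_j,\cdot)\le t^5$, where $j$ runs over the patterns outside the cluster.

The expected number of patterns in clusters that are not tame is $O(t^3m)$. Indeed, the first condition fails only if a pattern has six others within $6\sqrt t/m$. A given pattern has a neighbor within $t^2\sigma$ with probability at most $2t^3$. The sum in the third condition has expectation $O(Ce^{-1/2t})$. So with probability at least $0.9$, at most $ct^3m$ patterns lie outside tame clusters.

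Let $f_0$ be the part of $f$ belonging to a tame cluster, and let $\alpha=Ca_i$ be its largest coefficient. Support vectors in the cluster have $y_jf_0(x_j)\le1+t^5$, so $\|f_0\|^2\le12\alpha$. Consider
$$g(x)=k(x_i,x)\prod_{j\ne i}\Big(1-\frac{x-x_i}{x_j-x_i}\Big),$$
with the product taken over the cluster. Since $((x-x_i)/\sigma)^nk(x_i,x)$ has norm $\sqrt{n!}$, we have $\|g\|\le ct^{-10}$. Now $\alpha=|\langle f_0,g\rangle|$ implies $\alpha\le ct^{-20}<C$. Thus $y_jf(x_j)\ge1$ throughout every tame cluster.

With high probability, at least $c't^2m$ clusters consist of three positive patterns within an interval of length $\sigma/2$. This follows from computing the expectation and applying the bounded differences inequality. If such a cluster is tame, its coefficients sum to at least $1/2$, so $f_0''\le-c/\sigma^2$ on the interval. At the middle pattern we get $f\ge1-2t^5+ct^4>1$, so it is not a support vector.

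For small $t$ we have therefore found $\nu>0$, independent of $\gamma$, with $s\le(1-2\nu)m$ and $b\le\nu m$. The kernel matrix of the support vectors has trace $s$, and $\lceil x\rceil^2\le1+4x^2$. The inequality of arithmetic and geometric means gives $n_3^2\le(1+16Cm)^s$. Hence
$$\bar C_3,\bar C_4\le\frac{2s+b}m+o(1)\le2-3\nu+o(1),\qquad \bar C_5\le1-\nu+o(1).$$

Now put $\gamma=\varepsilon=\nu/4$. Throughout the range of Proposition 7 we have $s\ge b\ge(1-3\nu/4)m$, so each of the three coefficients is larger there. The selected width thus satisfies $m\sigma\le T_0:=\sqrt{A\ln(2+\Gamma)}$.

Such widths cause errors near isolated negative patterns. For $T\ge4$, with high probability at least $e^{-2T}m/8$ negative patterns $x_i$ have no neighbor within $T/m$. Among them, the expected number that violate
$$\Gamma\sum_{j\ne i}\exp\big(-m^2|x_j-x_i|^2/4T_0^2\big)\le1/4$$
is at most $8\Gamma m\int_T^\infty e^{-u^2/4T_0^2}du$. For a large constant $T$, at least $e^{-2T}m/16$ of them therefore satisfy it, with probability at least $0.9$.

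Take such a pattern and a point $x$ with $|x-x_i|\le1/m$. For $u=m|x_j-x_i|\ge4$ we have $k(x_j,x)/k(x_i,x)\le e^{-u^2/4T_0^2}$. So the other patterns contribute at most $k(x_i,x)/4$ to $\hat f(x)$ in absolute value. Either $a_i=1$ or $\hat f(x_i)\le-1$, and in both cases $Ca_i\ge3/4$. Hence $\hat f(x)<0$. These intervals are disjoint, so the excess risk is at least $\gamma e^{-2T}/8$. The events used hold together with probability above $1/2$.

*The coefficient $C_1$.* Let $Y=\operatorname{sign}(X-\theta)$ with $\theta=1/200$, and let $m_-$ be the number of negative examples. With high probability the empirical mass of every subinterval of $[0,1]$ is within $m^{-1/3}$ of its length. We work on this event and use $|f'|\le\|f\|/\sigma$.

Fix the sample and $C=1$, and let $\sigma\to\infty$. The objective of $k(0,\cdot)$ tends to $\frac12+2m_-$. The oscillation of $f$ on $[0,1]$ tends to zero, and every constant has total hinge loss at least $2m_-$. For large $\sigma$ we thus have $\|f\|^2\le2$ and, by (1), $b\le2m_-+2$. So $\min\bar C_1\le1/100+o(1)$, and the selected SVM satisfies
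$$\|\hat f\|\le m^{1/100},\qquad b\le m/2.$$

Suppose that its width satisfies $\sigma\le m^{-3/100}$. Row sums give $\lambda_1\le m(3\sigma+m^{-1/3})$. Then $\sum_i\hat f(x_i)^2\le\lambda_1\|\hat f\|^2=o(m)$, contradicting $b\le m/2$.

Suppose next that $m^{-3/100}<\sigma\le m^{3/100}$. Then $|\hat f'|\le m^{1/25}$, so $y\hat f\le1/2$ on an interval of length $m^{-1/25}/2$ on one side of $\theta$. Hence $\sum_i\xi_i\ge cm^{24/25}$. Compare this with
$$g=m^{1/4}\int_0^1\big(k(\theta+u,\cdot)-k(\theta-u,\cdot)\big)du,$$
which has norm at most $2m^{1/4}$, is odd about $\theta$, and has the correct sign. Put $v_0=m^{-1/20}$. For $v_0\le v\le1$, restricting the integral to $u\in[v-v_0/2,v]$ gives $g(\theta+v)\ge cm^{1/4}v_0^3/\sigma^2\ge1$. So $g$ has total hinge loss $O(m^{19/20})$. As $C\ge1$, this contradicts the optimality of $\hat f$.

We conclude that $\sigma>m^{3/100}$, and so $|\hat f'|\le m^{-1/50}$. Since $|\hat f|\ge1$ at some pattern, $\hat f$ has constant sign on $[0,1]$. Its risk is at least $1/200$, while $\mathcal R^*=0$. ■

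## 4. Conclusions

The natural scale for $C_2$ is $\log m$. On this scale it asymptotically bounds $\mathcal R(f)+\mathcal R^*$, and its minimum estimates $2\mathcal R^*$. This shows how a coefficient larger than one can still select a good model. The guarantee relies on the soft margin parameter staying below every power of $m$, and it is lost when the number of support vectors enters the code as in $C_3$, $C_4$ and $C_5$.

Our results are asymptotic and give no rates. They concern hyperplanes through the origin, as in the derivation of the five codes, without the centering used in the original experiments. We have not tried to make the constant $\Gamma$ in Theorem 3 small. We leave open whether Theorem 1 extends to unbounded densities and to data on manifolds.
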